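\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\pE{\tilde{\mathbb{E}}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\tr{\operatorname{tr}}

\title{Conditional Linear Regression under Moment Bounds:\\ A Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional linear regression asks for a Disjunctive Normal Form (DNF) formula that selects a $\mu$ fraction of the data, along with a linear predictor that is accurate on the selected part. It has been proposed that bounded moments on that part suffice for a polynomial time algorithm, with no need for homogeneous covariances or anti-concentration. We show that they do not, and we locate the point at which they stop helping. Suppose that quadratic polynomials have $C$-bounded variance on the selected data; Gaussians have $C=2$. Under the randomized Exponential Time Hypothesis, the task requires time $d^{(\log d)^{1-o(1)}}$ in dimension $d$ for every fixed $\mu<1/2$ and $C>2$, and for every fixed $\mu<1$ once $C>\mu/(1-\mu)+5$. It can be solved in polynomial time when $C<\mu/(1-\mu)$. The easy and hard regions meet at $\mu=3/4$, $C=3$.
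\end{abstract}

\section{INTRODUCTION}

A linear model that predicts poorly on a whole population may predict well on part of it. To make use of such a model, we also need a rule that tells us when it applies. In conditional linear regression we search for the two together: a $k$-DNF condition on Boolean attributes that holds for a $\mu$ fraction of the data, and a linear predictor with small error on the examples that satisfy it. We call these examples the inliers.

Juba (2017) posed the problem and solved it for sparse predictors, and Hainline et al.\ (2019) extended the solution to $\ell_p$ losses. Calderon et al.\ (2020) handled dense predictors, provided that the terms of the condition have similar covariances, and asked whether that proviso is necessary. Juba and Liang (2021) proposed to replace it with moment bounds on the inliers, namely hypercontractivity and bounded variance of quadratic polynomials. Building on Bakshi and Kothari (2021), they announced a sum-of-squares algorithm that reaches any desired accuracy in fixed polynomial time under such bounds.

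This proposal matters beyond conditional regression. The known algorithms that accurately fit a minority of a data set assume that the inliers are anti-concentrated, meaning that no thin slab holds many of them. Discrete features and data on manifolds can violate this assumption while having bounded moments. Without anti-concentration, the true predictor cannot be narrowed down to a short list (Karmalkar et al., 2019). That is no obstacle in conditional regression, since any predictor that fits a large condition is acceptable. The question is therefore computational: are moment bounds enough to find \emph{some} good fit efficiently?

\subsection{Our Contribution}

We show that the answer is no, unless the bounds are nearly strong enough to imply the anti-concentration they were meant to replace. If the inliers have $C$-bounded variance (Definition~\ref{def:var}), then a hyperplane that does not contain all of them contains at most a $C/(C+1)$ fraction. This fraction is below $\mu$ exactly when $C<\mu/(1-\mu)$, and in that range we give a polynomial time algorithm. Our main result is that, under the randomized Exponential Time Hypothesis (ETH), there is no polynomial time algorithm when $C$ exceeds
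\[
C_+(\mu)=\begin{cases}2,&0<\mu<1/2,\\ 3,&1/2\le\mu<3/4,\\ \mu/(1-\mu)+5,&3/4\le\mu<1.\end{cases}
\]
Every high-dimensional distribution has $C\ge 2-o(1)$. So when the inliers are a minority, essentially no variance bound helps. For every $\mu$, the critical value of $C$ is determined up to an additive constant, and the two bounds meet as $\mu$ approaches $3/4$ from below.

The hardness is robust. It holds when the inliers are fit with zero error and the algorithm need only fit an arbitrarily small constant fraction of the data, selected in any way. It therefore applies to every class of output conditions, and to outlier-robust regression as well.

In particular, the guarantee announced by Juba and Liang cannot hold under ETH. We do not contradict their formal statement (their Theorem~3.2), which promises a projection matrix with Frobenius error $O(1/\mu)$. The projections onto any two hyperplanes are within distance $\sqrt2$, so such an estimate does not determine a predictor. We also show, unconditionally, that reducing this error to $1/2$ requires a list of size $d^{\Omega(\log d)}$.

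The main step is to construct one distribution with $d^{\Omega(\log d)}$ different sets of inliers. Each set has constant probability, lies on its own hyperplane, and has bounded variance there. The normal vectors of these hyperplanes carry $\Omega(\log^2 d)$ free bits. We then write a constraint satisfaction problem on those bits into a perturbation of the data. The perturbation is too small to disturb the moments, but large enough to be seen in the residuals.

\subsection{Related Work}

The closest line of work is list-decodable regression. Karmalkar et al.\ (2019) and Raghavendra and Yau (2020) gave polynomial time algorithms for each fixed $\mu$ under certifiable anti-concentration; see also Ivkov and Kothari (2022) and Bakshi et al.\ (2024). Under moment bounds alone, Bakshi and Kothari (2021) and Diakonikolas et al.\ (2023) obtain Frobenius error $\mathrm{poly}(1/\mu)$. Karmalkar et al.\ showed that a list of size $d$ may be needed without anti-concentration, which leaves room for polynomial time. So does the $d^{\mathrm{poly}(1/\mu)}$ statistical query lower bound of Diakonikolas et al.\ (2021) for Gaussian inliers.

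When outliers are rare, certifiable hypercontractivity does suffice (Klivans et al., 2018; Bakshi and Prasad, 2021). These algorithms need the fraction of outliers to be small in terms of $C$. Our lower bound shows that some such restriction is necessary even if any good fit is acceptable. Our algorithm combines known tools, the high-entropy pseudo-distributions of the list-decoding works and the filtering of Diakonikolas et al.\ (2016). We include it to locate the threshold.

With no assumption on the inliers, fitting a large fraction of a linear system is NP-hard (Arora et al., 1997; Guruswami and Raghavendra, 2009); see also Hardt and Moitra (2013). Those reductions give no dimension-free moment bounds. We use the encoding of label cover by linear equations from Arora et al. The plan of placing a hard instance inside a large list of solutions follows the use of locally dense codes by Dumer et al.\ (2003).

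Finally, sign vectors of quadratic forms are classical. They are the second-order Reed--Muller codewords (MacWilliams and Sloane, 1977), and their low-order moments underlie known constructions of spherical designs (Calderbank et al., 1997; Nebe et al., 2001). What we need in addition is control of the moments after conditioning on a hyperplane, and variants in which the hyperplanes are nearly as heavy as the moments permit.

\section{PRELIMINARIES}

A data set consists of $N$ examples $(x^{(i)},y^{(i)})\in\{0,1\}^n\times\R^d$. We store the response as coordinate $0$ of $y$. A \emph{predictor} is then a vector $v\in\R^d$ with $v_0=1$, and its \emph{error} on an example is $\langle v,y\rangle^2$. Its \emph{loss} on a set of examples is its average error there. We write $\Pi_v$ for the orthogonal projection onto $v^\perp$. A $k$-DNF is an OR of terms, each an AND of at most $k$ literals, and $k$ is a constant.

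\begin{definition}[Conditional Linear Regression]
We are promised that some $k$-DNF $c^*$ is satisfied by at least $\mu N$ examples, and that some predictor has loss at most $\epsilon$ on them. The task is to find a condition and a predictor with comparable coverage and loss.
\end{definition}

We identify a set of examples with the uniform distribution on it. Our lower bound for explicit data sets also applies to algorithms that draw independent samples, since we can draw the samples for them.

\begin{definition}[Bounded Variance]\label{def:var}
A random vector $y$ with $\Sigma=\E yy^\top$ has \emph{$C$-bounded variance} if, for every symmetric matrix $M$,
\[
\operatorname{Var}(y^\top My)\le C\,\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2 .
\]
\end{definition}

When $\Sigma$ is a projection, this is the condition of Bakshi and Kothari that Juba and Liang adopt. It is a quadratic inequality in $M$, so whenever it holds it has a degree-2 sum-of-squares proof. Their other hypothesis, 2-certifiable hypercontractivity, bounds the variance of $y^\top My$ by a multiple of its second moment, and so holds automatically.

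Gaussians have $C=2$. Conversely, suppose that $y$ is isotropic in $\R^r$. The variances over an orthonormal basis of symmetric matrices sum to $\E\|y\|^4-r\ge r^2-r$, so $C\ge 2(r-1)/(r+1)$.

By ETH we mean that no bounded-error randomized algorithm decides 3SAT formulas with $\nu$ clauses in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). A \emph{label cover} instance is a bipartite graph with a map $\pi_e:[L]\to[L]$ on each edge $e=(i,j)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $i$ to the label of $j$.

\begin{theorem}[Moshkovitz and Raz, 2010]\label{thm:mr}
For every constant $\delta>0$, there are a constant $L$ and a polynomial time reduction from 3SAT formulas with $\nu$ clauses to label cover instances of size $\nu^{1+o(1)}$ with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.
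\end{theorem}

We may enlarge $L$ by duplicating labels on the left and adding unused labels on the right.

\paragraph{Quadratic forms.}
Let $q$ be a power of two, $V=\F_q^s$, and $d=q^s$. We index the coordinates of $\R^d$ by $V$. Let $\psi(a)=(-1)^{\operatorname{Tr}a}$, where $\operatorname{Tr}:\F_q\to\F_2$ is the trace. Squaring is an additive bijection of $\F_q$, and $\psi(a^2)=\psi(a)$.

Throughout, $Q(u)=\sum_{i\le j}c_{ij}u_iu_j$ has independent uniform coefficients in $\F_q$. We have
\[
Q(u+h)=Q(u)+Q(h)+u\cdot Ah,
\]
where $A$ is a uniformly random alternating matrix (symmetric, with zero diagonal). The diagonal coefficients multiply $\psi(Q(u))$ by $\psi(\sum_i\sqrt{c_{ii}}\,u_i)$. This is a uniformly random character of $V$, independent of $A$.

An alternating matrix has even rank, and its inverse, if there is one, is alternating. For $h\ne0$, the vector $Ah$ is uniform on $h^\perp$. Hence
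\begin{equation}\label{eq:ker}
\E|\ker A|=1+(d-1)q/d<q+1 .
\end{equation}

\begin{lemma}[Kloosterman Sums. Theorem 5.45 in Lidl and Niederreiter, 1997]\label{lem:weil}
If $\alpha,\beta\in\F_q$ are not both zero, then $|\sum_{\lambda\ne0}\psi(\alpha/\lambda+\beta\lambda)|\le2\sqrt q$.
\end{lemma}

\section{RESULTS}

We first state the two sides of the threshold.

\begin{theorem}[Main Theorem]\label{thm:hard}
Fix $0<\gamma<\mu<1$ and $C>C_+(\mu)$. There is a constant $\epsilon_0>0$ such that, under ETH, for every $c>0$, no randomized algorithm running in time $d^{(\log d)^{1-c}}$ distinguishes between the following cases.
\begin{description}
\item[Yes.] Some $1$-DNF is satisfied by at least $\mu N$ examples, and some predictor $v$ has loss zero on them. These examples have mean zero, $C$-bounded variance, and covariance between $\Pi_v$ and $(1+\gamma)\Pi_v$.
\item[No.] Every predictor has error at least $\epsilon_0$ on all but at most $\gamma N$ examples.
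\end{description}
This holds even when $n,N\le d^{11}$ and all entries of the data are bounded by a constant.
\end{theorem}

In the No case, every set of at least $2\gamma N$ examples has loss at least $\epsilon_0/2$. So on Yes instances it is hard to find any condition with coverage $2\gamma$ and loss below $\epsilon_0/2$.

\begin{theorem}[Algorithm]\label{thm:easy}
Fix $\mu\in(0,1)$ and $C<\mu/(1-\mu)$. Suppose that a set $I$ of at least $\mu N$ examples has $C$-bounded variance, and that some predictor has loss at most $\epsilon$ on $I$. In polynomial time we can compute a list of predictors, one of which has loss $O(\epsilon)$ on $I$.

If $I$ is the set selected by a $t$-term $k$-DNF and $0<\gamma\le1/2$, we can also find a $k$-DNF satisfied by at least $(1-\gamma)\mu N$ examples, and a predictor with loss $O(t\log(1/\gamma)\,\epsilon)$ on them.
\end{theorem}

The implied constants and the exponent of the running time depend on $\mu$ and $C$. As is customary for sum-of-squares algorithms, we treat linear algebra and semidefinite programs with bounded variables as exactly solvable in polynomial time.

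\subsection{Distributions with many heavy hyperplanes}

In this subsection, $q$ is fixed, $s$ grows, and implied constants may depend on $q$.

\begin{definition}[Ensemble]
A \emph{$(\mu_0,C_0)$-ensemble} consists, for all large $s$ of one parity, of a random vector $Y(u)=\psi(Q(u))Z(u)$, $u\in V$, and an event $E$. Here $Z$ is independent of $Q$, has bounded entries, and can be sampled in time $\mathrm{poly}(d)$. The event $E$ has probability at least $\mu_0$, implies $\langle\mathbf 1,Y\rangle=0$, and satisfies, for all symmetric $M$,
\begin{equation}\label{eq:ens}
\E[YY^\top\mid E]=\tfrac d{d-1}\Pi_{\mathbf 1},\qquad
\E[(Y^\top MY-\tr M)^2\mid E]\le C_0\|M\|_F^2 .
\end{equation}
\end{definition}

One heavy hyperplane gives many. Let
\[
\mathcal V=\Big\{\psi(Q_0(\cdot)):\ Q_0(u)=\sum_{i<j}c_{ij}u_iu_j\Big\}\subseteq\{\pm1\}^d .
\]
Replacing $Q$ by $Q+Q_0$ preserves its distribution and multiplies $Y$ entrywise by $v=\psi(Q_0)$. So each $v\in\mathcal V$ has an event $E_v$ of probability at least $\mu_0$ on which $\langle v,Y\rangle=0$, and given which \eqref{eq:ens} holds with $\Pi_v$ in place of $\Pi_{\mathbf 1}$. Every $v\in\mathcal V$ has $v_0=1$. The coordinates $v(e_i+e_j)=\psi(c_{ij})$ take all $2^{\binom s2}$ sign patterns; we call them the \emph{free coordinates}.

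\begin{lemma}[Existence of Ensembles]\label{lem:ens}
If $C>C_+(\mu)$, there is a $(\mu_0,C_0)$-ensemble with $\mu_0>\mu$ and $C_0<C$.
\end{lemma}

Lemmas~\ref{lem:half}, \ref{lem:threeq} and \ref{lem:large} prove this in the three ranges of $\mu$. All three use the following expansion. For $h,\xi\in V$, put
\[
\chi(h,\xi)=\frac1d\sum_uY(u)Y(u+h)\psi(\xi\cdot u),\qquad
\hat M(h,\xi)=\sum_uM_{u,u+h}\,\psi(\xi\cdot u).
\]
Fourier inversion and Parseval's identity give
\begin{equation}\label{eq:fourier}
Y^\top MY=\sum_{h,\xi}\hat M(h,\xi)\chi(h,\xi),\qquad
\sum_{h,\xi}\hat M(h,\xi)^2=d\|M\|_F^2,\qquad \hat M(0,0)=\tr M .
\end{equation}

The first two ensembles have the form
\begin{equation}\label{eq:twist}
Y(u)=\psi\big(Q(u)+a(u)b(u)\big),\qquad a(u)=\ell_1\cdot u,\quad b(u)=\sqrt{\ell_2\cdot u},
\end{equation}
where $\ell_1,\ell_2$ are either both zero or independent and uniform in $V$. The maps $a$ and $b$ are additive, and $\psi(a(h)b(u))=\psi(a(h)^2\,\ell_2\cdot u)$. Therefore
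\begin{equation}\label{eq:B}
Y(u)Y(u+h)=Y(h)\,\psi(u\cdot Bh),\qquad Bh=Ah+b(h)\ell_1+a(h)^2\ell_2 .
\end{equation}
The map $B$ is additive. Let $R$ be its kernel. By \eqref{eq:B}, $Y(u+r)=Y(u)Y(r)$ for $r\in R$. Thus $Y|_R$ is a character of $R$, and it is uniformly random given $(A,\ell_1,\ell_2)$. If it is nontrivial, then $\langle\mathbf 1,Y\rangle=0$.

A matrix $g\in GL(V)$ sends $(Q,\ell_1,\ell_2)$ to $(Q\circ g,g^\top\ell_1,g^\top\ell_2)$. This preserves their distribution and replaces $B$ by $g^\top Bg$.

\begin{lemma}[Conditional Moments]\label{lem:cond}
Let $G$ be a $GL(V)$-invariant event that depends only on $(A,\ell_1,\ell_2)$ and independent coins. Let $E$ be the event that $G$ holds and $Y|_R$ is nontrivial. For distinct nonzero $h,h'$, define
\[
p_\xi(h)=\Pr[Bh=\xi\mid E],\qquad
P_\xi(h,h')=\E\Big[\frac{1\{Bh=Bh'=\xi\}}{|R|-1}\,\Big|\,E\Big],
\]
and set $P_\xi(h,h)=0$. Suppose that $p_\xi(h)\le C_1/d$ and $P_\xi\succeq-(C_2/d)I$ for all $\xi$ and $h$. Then \eqref{eq:ens} holds with $C_0=C_1+C_2$.
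\end{lemma}

\begin{proof}
Condition on $(A,\ell_1,\ell_2)$ and $E$, and let $h\ne h'$. If $h+h'\notin R$, some character of $V$ is trivial on $R$ and equals $-1$ at $h+h'$. Multiplying $Y$ by it preserves the conditional distribution, so $Y(h)Y(h')$ has mean zero. If $h+h'\in R$, then $Y(h)Y(h')=Y(h+h')$ has mean $-1/(|R|-1)$.

Since $GL(V)$ is transitive on nonzero vectors, averaging gives $\E[Y(h)Y(h')\mid E]=-1/(d-1)$. This is the first part of \eqref{eq:ens}.

By \eqref{eq:B}, $\chi(h,\xi)=Y(h)1\{Bh=\xi\}$, so $Y^\top MY-\tr M=\sum_{h\ne0}\hat M(h,Bh)Y(h)$. Note that $h+h'\in R$ exactly when $Bh=Bh'$. Writing $f_\xi=(\hat M(h,\xi))_{h\ne0}$, we obtain
\[
\E[(Y^\top MY-\tr M)^2\mid E]
=\sum_\xi\Big(\sum_{h\ne0}p_\xi(h)f_\xi(h)^2-f_\xi^\top P_\xi f_\xi\Big)
\le\frac{C_1+C_2}d\sum_\xi\|f_\xi\|^2 .
\]
Now apply \eqref{eq:fourier}.
\end{proof}

We will compute $p_\xi$ and $P_\xi$ by symmetry. They are constant on the orbits of $(h,h',\xi)\mapsto(gh,gh',g^{-\top}\xi)$, so each value is an expected count divided by the size of an orbit. For $\xi\ne0$, the orbit of $(h,\xi)$ is determined by $\xi\cdot h$ and has size $d^2/q+O(d)$. If also $h,h'$ are linearly independent over $\F_q$, the orbit of $(h,h',\xi)$ is determined by $(\xi\cdot h,\xi\cdot h')$ and has size $d^3/q^2+O(d^2)$.

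\begin{lemma}[Half of the Data]\label{lem:half}
For every $\delta>0$ there is a $(1/2,\,2+\delta)$-ensemble.
\end{lemma}

\begin{proof}
Take $q=2$, $s$ odd, and $\ell_1=\ell_2=0$, so that $B=A$. Here $|R|$ is $2$ or at least $8$, so \eqref{eq:ker} gives $\Pr[|R|=2]>5/6$. The count of alternating matrices by rank (MacWilliams and Sloane, 1977, Chapter~15, Theorem~2) gives
\[
\Pr[|R|=8]\big/\Pr[|R|=2]=\tfrac4{21}(1-2^{1-s})\ge\tfrac17 .
\]
The character $Y|_R$ is nontrivial with probability $1/2$ when $|R|=2$, and $7/8$ when $|R|=8$. Using independent coins, we can therefore choose $G$ so that $E$ consists of probability $5/12$ with $|R|=2$ and probability $1/12$ with $|R|=8$.

Then $\E[\,|R|-1\mid E]=2$, so $p_0(h)=2/(d-1)$. For $\xi\ne0$ there are at most $d$ pairs $(h,Bh)$, so $p_\xi(h)\le2/d+O(d^{-2})$.

The entry $P_\xi(h,h')$ vanishes unless $h,h'\in\xi^\perp$. Distinct nonzero vectors over $\F_2$ are independent, so all remaining off-diagonal entries of $P_\xi$ are equal. Row $h$ sums to at most $p_\xi(h)$, so their common value is $O(d^{-2})$. Placing this value on the diagonal makes $P_\xi$ positive semidefinite. Lemma~\ref{lem:cond} gives $C_0=2+O(1/d)$.
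\end{proof}

To reach the threshold, $|\langle\mathbf 1,Y\rangle|$ must essentially take a single nonzero value. This requires $|R|$ to be almost always the same. The term $a(u)b(u)$ in \eqref{eq:twist} is chosen for this purpose.

\begin{lemma}[Three Quarters of the Data]\label{lem:threeq}
For every $\delta>0$ there is a $(3/4-\delta,\,3+\delta)$-ensemble.
\end{lemma}

\begin{proof}
Take $q$ large, $s$ even, and $\ell_1,\ell_2$ uniform. Let $G$ be the event that $A$ is invertible and $\lambda=\ell_1\cdot A^{-1}\ell_2$ is nonzero. A singular $A$ has at least $q^2$ kernel vectors, so by \eqref{eq:ker} it occurs with probability at most $q/(q^2-1)$. Thus $\Pr[G]\ge1-4/q$. Given $G$, the element $\lambda$ is uniform on $\F_q\setminus\{0\}$, and $\ell_1,\ell_2$ are linearly independent. In particular, the additive map $w(h)=(a(h),b(h))$ takes each value in $\F_q^2$ equally often.

\emph{The kernel.} On $G$, we have $Bh=0$ exactly when $h=A^{-1}(b\ell_1+a^2\ell_2)$ with $(a,b)=w(h)$. Taking inner products with $\ell_1$ and $\ell_2$, this is consistent exactly when $a=\lambda a^2$ and $b^2=\lambda b$. Hence $|R|=4$, and $w$ maps the nonzero elements of $R$ to
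\begin{equation}\label{eq:three}
(1/\lambda,\,0),\qquad(0,\,\lambda),\qquad(1/\lambda,\,\lambda).
\end{equation}
These have different zero patterns, so the three elements are pairwise independent over $\F_q$. It follows that $\Pr[E]=\frac34\Pr[G]$, and that $(A,\ell_1,\ell_2)$ has the same distribution given $E$ as given $G$.

\emph{Bounding $p_\xi$.} By \eqref{eq:B}, $h\cdot Bh=\theta(w(h))$, where $\theta(a,b)=ab+(ab)^2$. A value of $\theta$ leaves at most two values of $ab$. The value $ab=0$ has $2q-1$ solutions, and each other value has $q-1$. So for uniform $w\in\F_q^2$,
\begin{equation}\label{eq:theta}
\Pr[\theta(w)=c]\le3/q\qquad\text{for every }c\in\F_q .
\end{equation}
For $\xi\ne0$, an orbit therefore contains at most $3d/q$ pairs $(h,Bh)$, and $p_\xi(h)\le3/d+O(d^{-2})$. Also $p_0(h)=3/(d-1)$.

\emph{Approximating $P_\xi$.} The entry $P_0(h,h')$ is $2/((d-1)(d-q))$ on independent pairs and zero otherwise. So $P_0$ is within $O(d^{-2})$, in operator norm, of a positive constant matrix.

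Let $\xi\ne0$. Draw $\lambda\ne0$ uniformly, and let $z$ be a uniformly chosen point of \eqref{eq:three}. For an independent uniform $w\in\F_q^2$, define
\[
W(c,c')=\Pr[\theta(w)=c,\ \theta(w+z)=c'].
\]
The triples that contribute to $P$ are $(h,h+r,Bh)$ with $r\in R\setminus\{0\}$. Their invariants are $\theta(w(h))$ and $\theta(w(h)+w(r))$. All but $O(1)$ of these triples have $h,h+r$ independent and $Bh\ne0$. Dividing by the orbit size, we get, for independent $h,h'$,
\[
P_\xi(h,h')=\tilde P_\xi(h,h')+O(d^{-3}),\qquad
\tilde P_\xi(h,h')=\frac{q^2}{d^2}\,W(\xi\cdot h,\xi\cdot h').
\]
An orbit with $h,h'$ dependent has size $\Omega(d^2)$ and contains $O(1)$ contributing triples. So both $P_\xi$ and $\tilde P_\xi$ are $O(d^{-2})$ on dependent pairs, including the diagonal. There are fewer than $q$ such pairs in each row. Summing absolute values along rows gives $\|P_\xi-\tilde P_\xi\|=O(d^{-2})$.

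\emph{The least eigenvalue.} Given a vector $f$, let $F(w)=\sum_{h:\,\xi\cdot h=\theta(w)}f(h)$. Then
\[
f^\top\tilde P_\xi f=\frac{q^2}{d^2}\,\E[F(w)F(w+z)].
\]
Convolution with the distribution of $z$ has eigenvalues, indexed by $(\alpha,\beta)\in\F_q^2$,
\[
\tfrac13\,\E_\lambda\big[\psi(\alpha/\lambda)+\psi(\beta\lambda)+\psi(\alpha/\lambda+\beta\lambda)\big]
\ \ge\ -\frac{2+2\sqrt q}{3(q-1)}=-\frac2{3(\sqrt q-1)},
\]
by Lemma~\ref{lem:weil}. By \eqref{eq:theta} and Cauchy--Schwarz, $\E F(w)^2\le\frac3q\cdot\frac dq\|f\|^2$. Hence $\tilde P_\xi\succeq-\frac2{(\sqrt q-1)d}I$. Lemma~\ref{lem:cond} now gives $C_0=3+2/(\sqrt q-1)+O(1/d)$.
\end{proof}

\begin{lemma}[Any Fraction of the Data]\label{lem:large}
For every $\mu_0\in(0,1)$ and $\delta>0$ there is an ensemble with parameters
\[
\Big(\mu_0-\delta,\ \ \frac{\mu_0}{1-\mu_0}+1+\frac3{\mu_0}+\delta\Big).
\]
\end{lemma}

\begin{proof}
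Take $q$ large, $s$ odd, and a perfect square $m$ with $m/q$ close to $1-\mu_0$. Choose independently a uniform nonzero $\ell\in V$, a uniform set $T\subseteq\F_q$ of size $m$, and uniform signs $\kappa_\alpha$. Put
\[
Y(u)=\frac1{\sqrt m}\sum_{\alpha\in T}\kappa_\alpha\,\psi\big(Q(u)+\alpha\,\ell\cdot u\big),
\qquad E=\{\langle\mathbf 1,Y\rangle=0\}.
\]
The summands are orthogonal, so $\|Y\|^2=d$. The distribution of $Y$ is invariant under $GL(V)$, under translations of $V$, and under multiplication by characters. Indeed, the diagonal of $Q$ absorbs any character, and the $\kappa_\alpha$ absorb constant signs. The affine group preserves $E$ and is transitive on pairs of distinct points. This gives the first part of \eqref{eq:ens}.

Since $s$ is odd, we can choose a nonzero $r\in\ker A$ as a function of $A$. Translation by $\lambda r$ multiplies summand $\alpha$ by $\psi(\lambda(\sqrt{Q(r)}+\alpha\,\ell\cdot r))$. So this summand is orthogonal to $\mathbf 1$ unless $\alpha\,\ell\cdot r=\sqrt{Q(r)}$. If $\ell\cdot r\ne0$, only one $\alpha\in\F_q$ satisfies this equation. Hence $\Pr[E]\ge(1-1/q)(1-m/q)$.

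We bound the variance before conditioning. Multiplying $Y$ by the character $\psi(\xi_0\cdot u)$ and translating by $u_0$ multiplies $\chi(h,\xi)$ by $\psi(\xi_0\cdot h+\xi\cdot u_0)$. So the random variables $\chi(h,\xi)$ are pairwise orthogonal. Define
\[
H(a,b)=\frac1m\sum_{\alpha:\ \alpha,\alpha+b\in T}\kappa_\alpha\kappa_{\alpha+b}\,\psi(a\alpha).
\]
Expanding the definition of $\chi$ gives
\[
\chi(h,\xi)^2=\sum_{b\in\F_q}1\{Ah=\xi+b\ell\}\,H(\ell\cdot h,b)^2 .
\]
By Parseval's identity, $\sum_aH(a,0)^2=q/m$. For $b\ne0$, the expected number of pairs $\{\alpha,\alpha+b\}\subseteq T$ is at most $m^2/(2q)$. They contribute orthogonal terms of magnitude at most $2/m$, so $\E H(a,b)^2\le2/q$.

Let $h\ne0$. Then $Ah$ is uniform on $h^\perp$, and $\ell\cdot h$ takes each value with probability at most $d/(q(d-1))$. Thus
\[
\E\chi(h,\xi)^2\le\frac1{d-1}\sum_{a,b:\ ab=\xi\cdot h}\E H(a,b)^2\le\frac{q/m+2}{d-1}.
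\]
For $h=0$ and $\xi\ne0$, we have $\E\chi(0,\xi)^2=\frac1{d-1}\sum_{b\ne0}\E H(0,b)^2\le\frac2{d-1}$. Finally, $\chi(0,0)=1$. By \eqref{eq:fourier},
\[
\E[(Y^\top MY-\tr M)^2\mid E]\le\frac d{d-1}\cdot\frac{q/m+2}{\Pr[E]}\,\|M\|_F^2 .
\]
For large $q$, the coefficient is at most $\delta$ more than $(\frac1{1-\mu_0}+2)/\mu_0=\frac{\mu_0}{1-\mu_0}+1+\frac3{\mu_0}$.
\end{proof}

For $\mu\ge3/4$ we have $1+3/\mu\le5$, so taking $\mu_0$ slightly above $\mu$ completes the proof of Lemma~\ref{lem:ens}. The following consequence needs no complexity assumption.

\begin{corollary}[List Size]\label{cor:list}
Let $C>C_+(\mu)$. For infinitely many $d$, there is a distribution on $\R^d$ with $d^{\Omega(\log d)}$ events of probability at least $\mu$ and the following properties. Given any one of the events, the distribution has mean zero and $C$-bounded variance, and its covariance is the projection onto a hyperplane. These projections are at pairwise Frobenius distance greater than $1$.
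\end{corollary}

\begin{proof}
Use $\pm\sqrt{(d-1)/d}\;Y$, with an independent sign, and the events $E_v$. There are $q^{\binom s2}$ of them. A quadratic form with alternating matrix $A\ne0$ has $(\sum_u\psi(Q(u)))^2\le d\,|\ker A|\le d^2/4$. So distinct $v,v'\in\mathcal V$ have $\|\Pi_v-\Pi_{v'}\|_F^2=2-2\langle v,v'\rangle^2/d^2\ge3/2$.
\end{proof}

Any of these events could be the true set of inliers. A list that approximates the true projection within $1/2$, with constant probability, must therefore have size $d^{\Omega(\log d)}$.

\subsection{Main reduction: hiding a formula in the residuals}

Set $g=\lceil8\gamma^{-1}\ln(2/\gamma)\rceil$, and apply Theorem~\ref{thm:mr} with $\delta=1/(2g^2)$ and $L\ge g$. Assign a free coordinate to each pair $(i,\sigma)$ of a vertex and a label. This is possible with $s=\nu^{1/2+o(1)}$. Define the linear forms $f_{i,\sigma}(v)=(v_0-v_{(i,\sigma)})/2$.

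A \emph{trial} is specified by an edge $e=(i,j)$ and a label $\sigma$. It consists of the linear forms
\[
f_{i,\sigma},\qquad f_{j,\sigma},\qquad v_0-\sum_{\sigma'}f_{j,\sigma'},\qquad
f_{j,\sigma'}-\sum_{\sigma'':\,\pi_e(\sigma'')=\sigma'}f_{i,\sigma''}\quad(\sigma'\in[L]).
\]
A \emph{test} is a sequence of $r=\lfloor\gamma L/2\rfloor$ trials. A predictor \emph{passes} a test if all of its forms have absolute value less than $\tau=1/(4L^2)$.

\begin{lemma}[Completeness and Soundness of the Tests]\label{lem:tests}
If the formula is satisfiable, some $v\in\mathcal V$ makes every form vanish in at least a $1-\gamma$ fraction of the tests. Otherwise, every predictor passes at most a $\gamma/2$ fraction of the tests.
\end{lemma}

\begin{proof}
Given a labeling that satisfies every edge, choose $v\in\mathcal V$ so that $f_{i,\sigma}(v)$ indicates whether $i$ has label $\sigma$. Only the first two forms of a trial can then be nonzero, each with probability $1/L$. A union bound gives the first claim.

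For the second claim, fix a predictor $v$ and give each vertex the list $\{\sigma:|f_{i,\sigma}(v)|\ge\tau\}$. Suppose that the last $L+1$ forms of a trial are less than $\tau$ in absolute value. Then some $\sigma'$ has $f_{j,\sigma'}(v)>3/(4L)$, and some $\sigma''\in\pi_e^{-1}(\sigma')$ has $f_{i,\sigma''}(v)>1/(2L^2)$. So the two lists contain a pair of labels that satisfies $e$.

Call an edge \emph{good} if its lists contain such a pair and both have size at most $g$. Random labels from the lists satisfy each good edge with probability at least $1/g^2$. Hence at most half of the edges are good. A trial on any other edge fails with probability at least $g/L$ over $\sigma$. Since $r\ge\gamma L/4$, a random test is passed with probability at most $(1-g/(2L))^r\le e^{-\gamma g/8}\le\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take the ensemble of Lemma~\ref{lem:ens}. Decreasing $\gamma$ only strengthens the theorem, so assume that $(1-\gamma)^2\mu_0\ge\mu$. Fix $\rho>0$ with $\rho^2<\gamma$ and $\sqrt{C_0}+3\rho+\rho^2<\sqrt C$.

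\emph{The data set.} Draw independent copies $Y_1,\dots,Y_{d^{10}}$ of $Y$. Create one Boolean attribute for each pair $(i,\mathcal T)$ of a copy and a test. Let $\omega_1,\dots,\omega_{r(L+3)}\in\R^d$ be the coefficient vectors of the forms in $\mathcal T$. The pair contributes the examples
\[
y=\pm Y_i+\omega,\qquad\omega=\eta\sum_lk_l\,\omega_l,
\]
one for each choice of the sign and of integers $|k_l|\le\lceil1/\gamma\rceil$. These examples have the attribute of $(i,\mathcal T)$ true and all other attributes false. The number and the norms of the $\omega_l$ are bounded by constants, so we can fix a rational constant $\eta>0$ for which always $\|\omega\|\le\rho$. There are only $\mathrm{poly}(\log d)$ tests, so $n,N\le d^{11}$ for large $d$.

\emph{Unsatisfiable formulas.} Fix a predictor $v$. If it fails $\mathcal T$, then $|\langle v,\omega_l\rangle|\ge\tau$ for some $l$. Once all other choices are fixed, at most one value of $k_l$ gives $|\langle v,y\rangle|<\eta\tau/2$. By Lemma~\ref{lem:tests}, the fraction of examples with error below $\epsilon_0=\eta^2\tau^2/4$ is at most $\gamma/2+\gamma/2$. This is the No case.

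\emph{Satisfiable formulas.} Fix the vector $v$ of Lemma~\ref{lem:tests}. By Hoeffding's inequality and a union bound, two things hold with probability $1-o(1)$. First, at least a $(1-\gamma)\mu_0$ fraction of the copies fall in $E_v$. Second, over those copies, the average of every monomial of degree two or four is within $d^{-3}$ of its expectation given $E_v$.

Let $Y'$ be uniform on those copies. It lies in $v^\perp$, and $(\sum_{u,u'}|M_{u,u'}|)^2\le d^2\|M\|_F^2$. So \eqref{eq:ens} gives
\[
\Pi_v\preceq\E Y'Y'^\top\preceq(1+2/d)\Pi_v,\qquad
\E(Y'^\top MY'-\tr M)^2\le(C_0+3/d)\|M\|_F^2 .
\]

Let $c^*$ be the OR of the attributes $(i,\mathcal T)$ for which copy $i$ falls in $E_v$ and every form of $\mathcal T$ vanishes at $v$. It selects at least a $(1-\gamma)^2\mu_0\ge\mu$ fraction of the examples, and $v$ has error zero on each of them. A random selected example is $y=\pm Y'+\omega$, where the sign, $Y'$ and $\omega$ are independent, $\E\omega=0$, and $\omega\in v^\perp$. Thus $y$ has mean zero, and its covariance $\Sigma$ satisfies
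\[
\Pi_v\preceq\Sigma\preceq(1+2/d+\rho^2)\Pi_v\preceq(1+\gamma)\Pi_v .
\]

To bound the variance, we may assume that $M=\Pi_vM\Pi_v$. Then $\|M\|_F\le\|\Sigma^{1/2}M\Sigma^{1/2}\|_F$. We have
\[
y^\top My-\tr M=(Y'^\top MY'-\tr M)\pm2Y'^\top M\omega+\omega^\top M\omega .
\]
The three terms have $L^2$ norms at most $\sqrt{C_0+3/d}\,\|M\|_F$, $3\rho\|M\|_F$ and $\rho^2\|M\|_F$. By the choice of $\rho$, the variance is $C$-bounded for large $d$. This is the Yes case.

\emph{Running time.} Since $\log d=\nu^{1/2+o(1)}$, the reduction takes time $\mathrm{poly}(d)=2^{o(\nu)}$. A distinguisher with running time $d^{(\log d)^{1-c}}=2^{\nu^{1-c/2+o(1)}}$ would contradict ETH.
\end{proof}

\subsection{An algorithm below the threshold}

We turn to Theorem~\ref{thm:easy}. Let $N_0=|I|$, which we may assume is known by trying every value. Let $\Sigma=\frac1{N_0}\sum_{i\in I}y^{(i)}y^{(i)\top}$. Put $K=C+1$ and $\mu_*=C/(C+1)$, so that $\mu_*<\mu$. Define
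\[
\mu_1=\frac{\mu_*+\mu}2,\qquad\delta=\frac\mu{8K},\qquad\Lambda=\frac{2K}\delta .
\]
Fix an even integer $D$ and $\zeta>0$ such that
\begin{equation}\label{eq:params}
4\zeta+4(\mu_1/\mu)^D\le(\mu_1-\mu_*)\delta^2 .
\end{equation}

\medskip\noindent\textbf{Algorithm 1.} The input is a vector of weights $p\in[0,1]^N$, initially all ones.
\begin{enumerate}
\item Add $\Gamma=\frac1{N_0}\sum_ip_i\,y^{(i)}y^{(i)\top}$ to the output list. Let $\tilde y_i=\Gamma^{\dagger/2}y^{(i)}$, where $\dagger$ denotes the pseudoinverse.
\item Consider the following constraints on $w\in\R^N$ and a vector $u$ in the range of $\Gamma$:
\[
\mathcal A=\Big\{w_i^2=w_i,\quad\sum_iw_i=N_0,\quad\|u\|^2=1,\quad\frac1{N_0}\sum_iw_i\langle u,\tilde y_i\rangle^2\le\zeta\Big\}.
\]
Find a pseudo-expectation $\pE$ of degree $2D+16$ that satisfies $\mathcal A$ and minimizes $\|\pE w\|$. If there is none, return.
\item For each $J\in[N]^D$, let $w_J=\prod_{j\in J}w_j$. If $\pE w_J>0$, define the scores
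$s_i^J=\pE[w_J\langle u,\tilde y_i\rangle^2]/\pE w_J$.
\item If some $J$ has $\frac1{N_0}\sum_ip_i(s_i^J)^2>\Lambda$, make a single recursive call, with weights
\[
p_i\Big(1-(s_i^J)^2\big/\max_{j:\,p_j>0}(s_j^J)^2\Big).
\]
\item Otherwise, make a recursive call for each $J$, with weights $p_i\big(1-\min\{1,s_i^J/(2\Lambda)\}\big)$.
\end{enumerate}

\begin{lemma}[Spectral Approximation]\label{lem:alg}
Algorithm 1 runs in polynomial time, and its list contains a matrix $\Gamma$ with $\Sigma/2\preceq\Gamma\preceq\Sigma/\zeta$.
\end{lemma}

The proof is in Appendix~\ref{app:alg}. For each $\Gamma$ in the list, we compute a predictor that minimizes $v^\top\Gamma v$. The loss of $v$ on $I$ is $v^\top\Sigma v$. So the matrix of Lemma~\ref{lem:alg} yields loss at most $2\epsilon/\zeta$, which proves the first part of Theorem~\ref{thm:easy}.

\subsection{Obtaining a $k$-DNF Condition}

As in Calderon et al.\ (2020), we run a greedy cover for each candidate predictor. The cost of a term is the total error of the examples that satisfy it. For the good candidate, the terms of $c^*$ have total cost at most $U=2tN_0\epsilon/\zeta$.

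Let $\Delta$ be $N_0$ minus the number of examples covered so far. The gain of a term is the number of new examples it covers, capped at $\Delta$. We repeatedly add a term with the least ratio of cost to gain, until $\Delta\le\gamma N_0$.

The gains of the terms of $c^*$ sum to at least $\Delta$, so the chosen term costs at most $U\cdot\mathrm{gain}/\Delta$. The last step therefore costs at most $U$, and the earlier steps cost at most $U\ln(1/\gamma)$ in total. The resulting $k$-DNF covers at least $(1-\gamma)N_0$ examples, with loss $O(t\log(1/\gamma)\,\epsilon)$. Returning the pair of least loss completes the proof of Theorem~\ref{thm:easy}.

\section{DISCUSSION AND FUTURE DIRECTIONS}

Under ETH, the homogeneity assumption of Calderon et al.\ cannot simply be exchanged for bounded variance. Up to an additive constant in $C$, a variance bound gives a polynomial time algorithm only when it forces every competing hyperplane to hold less than a $\mu$ fraction of the inliers. An efficient algorithm for small subpopulations must use some further property of the data.

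Three questions remain. First, our bounds meet at $\mu=3/4$, but for other $\mu\ge1/2$ there is a gap of at most $5$ in $C$. We do not know whether $\mu/(1-\mu)$ is the exact threshold for all $\mu\ge2/3$.

Second, our lower bound is quasi-polynomial, and we do not prove a matching upper bound. The reduction is limited only by the number of free coordinates. A construction with $d^{\Omega(1)}$ of them would give NP-hardness under randomized reductions. It is also possible that the count in Corollary~\ref{cor:list} is the largest that bounded variance allows.

Third, our instances satisfy the moment hypotheses in the theorem of Juba and Liang, but we make no claim that they are subgaussian, or that higher moments of quadratic polynomials are bounded. Our lower bound does not address these stronger assumptions. It would be interesting to know whether any fixed number of moments suffices for all constant $\mu$.

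\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.}, 1997.
\item A. Bakshi and P. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. \emph{SODA}, 2021.
\item A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani, and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. \emph{FOCS}, 2024.
\item A. Bakshi and A. Prasad. Robust linear regression: Optimal rates in polynomial time. \emph{STOC}, 2021.
\item A. Calderbank, P. Cameron, W. Kantor, and J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.}, 1997.
\item D. Calderon, B. Juba, S. Li, Z. Li, and L. Ruan. Conditional linear regression. \emph{AISTATS}, 2020.
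\item I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\item I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. \emph{NeurIPS}, 2021.
\item I. Diakonikolas, D. Kane, J. Lee, A. Pensia, and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. \emph{NeurIPS}, 2023.
\item I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. \emph{IEEE Trans. Inf. Theory}, 2003.
\item N. Fleming, P. Kothari, and T. Pitassi. Semialgebraic proofs and efficient algorithm design. \emph{Found. Trends Theor. Comput. Sci.}, 2019.
\item V. Guruswami and P. Raghavendra. Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers. \emph{ACM Trans. Comput. Theory}, 2009.
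\item J. Hainline, B. Juba, H. Le, and D. Woodruff. Conditional sparse $\ell_p$-norm regression with optimal probability. \emph{AISTATS}, 2019.
\item M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.
\item R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.
\item M. Ivkov and P. Kothari. List-decodable covariance estimation. \emph{STOC}, 2022.
\item B. Juba. Conditional sparse linear regression. \emph{ITCS}, 2017.
\item B. Juba and L. Liang. Conditional linear regression for heterogeneous covariances. arXiv:2111.07834, 2021.
\item S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\item A. Klivans, P. Kothari, and R. Meka. Efficient algorithms for outlier-robust regression. \emph{COLT}, 2018.
\item R. Lidl and H. Niederreiter. \emph{Finite Fields}. Cambridge University Press, 1997.
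\item F. MacWilliams and N. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\item D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. \emph{J. ACM}, 2010.
\item G. Nebe, E. Rains, and N. Sloane. The invariants of the Clifford groups. \emph{Des. Codes Cryptogr.}, 2001.
\item P. Raghavendra and M. Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\end{list}}

\appendix

\section{Sum of Squares}

A pseudo-expectation satisfying $\mathcal A$ is a linear functional $\pE$ on polynomials up to a given degree, with $\pE1=1$. It vanishes on multiples of the equality constraints. It is nonnegative on squares, and on squares multiplied by the slack of the inequality constraint. Such functionals can be found by semidefinite programming.

We use the following standard facts; see Fleming et al.\ (2019).
\begin{itemize}
\item The Cauchy--Schwarz inequality has a sum-of-squares proof, and $(\pE fg)^2\le\pE f^2\,\pE g^2$.
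\item For even $D$, we have $\pE f^D\ge(\pE f)^D$.
\item A univariate polynomial that is nonnegative on $[0,\infty)$ can be written as $f_0(o)+o\,f_1(o)$, where $f_0$ and $f_1$ are sums of squares of no larger degree.
\end{itemize}

We also use two consequences of $C$-bounded variance. Both are preserved by linear maps of the data. For every $X\succeq0$ and every vector $u$,
\begin{equation}\label{eq:four}
\frac1{N_0}\sum_{i\in I}(y^{(i)\top}Xy^{(i)})^2\le K(\tr\Sigma X)^2,\qquad
\frac1{N_0}\sum_{i\in I}\langle u,y^{(i)}\rangle^4\le K(u^\top\Sigma u)^2 .
\end{equation}
The first holds because the Frobenius norm of a positive semidefinite matrix is at most its trace. The second has a degree-4 sum-of-squares proof: Definition~\ref{def:var} says that a certain quadratic form in $M$ is a sum of squares, and we substitute $M=uu^\top$.

\section{Analysis of Algorithm 1}\label{app:alg}

Call a weight vector \emph{safe} if at most a $2\delta$ fraction of the weight removed so far was removed from $I$. The initial weights are safe. Under safe weights, $I$ has lost weight at most $2\delta N\le N_0/(4K)$. By Cauchy--Schwarz and \eqref{eq:four}, the lost weight carries at most half of $u^\top\Sigma u$ in any direction $u$. Hence $\Gamma\succeq\Sigma/2$. In particular, the inliers lie in the range of $\Gamma$, and the matrix $\tilde\Sigma=\Gamma^{\dagger/2}\Sigma\Gamma^{\dagger/2}$ has operator norm at most $2$.

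\begin{lemma}[Scores that Avoid the Inliers]\label{lem:scores}
Suppose that the weights are safe and $\Gamma\not\preceq\Sigma/\zeta$. Then step 2 finds a pseudo-expectation, and some $J$ has $\frac1{N_0}\sum_{i\in I}s_i^J\le\delta$.
\end{lemma}

\begin{proof}
Some unit vector $u$ in the range of $\Gamma$ has $u^\top\tilde\Sigma u\le\zeta$. Together with $w=\mathbf 1_I$, it satisfies $\mathcal A$.

Let $o=\frac1{N_0}\sum_{i\in I}w_i$. The vector $\pE w$ has the least norm in a convex set that contains $\mathbf 1_I$. So $\langle\pE w,\mathbf 1_I\rangle\ge\|\pE w\|^2\ge N_0^2/N$, and $\pE o\ge\mu$.

Put $S=u^\top\tilde\Sigma u$ and $S'=\frac1{N_0}\sum_{i\in I}w_i\langle u,\tilde y_i\rangle^2$. From $\mathcal A$ there are sum-of-squares proofs of $0\le S\le2$ and $S'\le\zeta$. By Cauchy--Schwarz and \eqref{eq:four}, there is also one of
\[
(S-S')^2=\Big(\frac1{N_0}\sum_{i\in I}(1-w_i)\langle u,\tilde y_i\rangle^2\Big)^2\le(1-o)KS^2 .
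\]
Rearranging gives $K(o-\mu_*)S^2\le2SS'\le4\zeta$.

Next, $o^D(\mu_1-o)\le\mu_1^D$ for all real $o\ge0$. Since $o$ is a sum of squares modulo $\mathcal A$, this also has a sum-of-squares proof. Multiply the previous inequality by $o^D/K$ and this one by $S^2$, and add:
\[
(\mu_1-\mu_*)\,\pE[o^DS^2]\le4\zeta\,\pE[o^D]+4\mu_1^D .
\]
We have $\pE o^D\ge\mu^D$, so \eqref{eq:params} gives $\pE[o^DS^2]\le\delta^2\,\pE o^D$. By Cauchy--Schwarz, $\pE[o^DS]\le\delta\,\pE o^D$.

Finally, $o^D$ is the average of $w_J$ over $J\in I^D$, and both $\pE w_J$ and $\pE[w_JS]$ are nonnegative. So some $J$ has $\pE w_J>0$ and $\pE[w_JS]\le\delta\,\pE w_J$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Each score has the form $s_i^J=\tilde y_i^\top X\tilde y_i$, where $X=\pE[w_Juu^\top]/\pE w_J$ is positive semidefinite with trace one. Hence $\frac1{N_0}\sum_ip_is_i^J=1$.

Step 4 sets a positive weight to zero, so it occurs at most $N$ times on any path of the recursion. In step 5, the inequality $\min\{s,2\Lambda\}\ge s-s^2/(2\Lambda)$ shows that each call removes weight at least $N_0/(4\Lambda)$. So step 5 occurs at most $4\Lambda/\mu$ times on any path, each time with at most $N^D$ branches. The recursion tree therefore has polynomial size.

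Consider a call with safe weights and $\Gamma\not\preceq\Sigma/\zeta$. We claim that it makes a recursive call with safe weights. By Lemma~\ref{lem:scores}, it does not return in step 2.
\begin{itemize}
\item Suppose that step 4 applies. By \eqref{eq:four}, $\frac1{N_0}\sum_{i\in I}(s_i^J)^2\le4K$. So $I$ accounts for at most a $4K/\Lambda=2\delta$ fraction of the removed weight.
\item Suppose that step 5 applies, and take the $J$ of Lemma~\ref{lem:scores}. That branch removes weight at most $\delta N_0/(2\Lambda)$ from $I$, and at least $N_0/(4\Lambda)$ in total. The fraction is again at most $2\delta$.
\end{itemize}
Since the tree is finite, following safe calls from the root leads to a safe call with $\Gamma\preceq\Sigma/\zeta$. That call also has $\Gamma\succeq\Sigma/2$.
\end{proof}

\end{document}
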